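\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\title{\LARGE\bf Resonant step sizes in distributed Forward--Backward algorithms for stochastic generalized Nash equilibrium seeking}
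\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed preconditioned forward--backward algorithm for stochastic generalized Nash equilibrium problems, run with one sample per iteration, a vanishing primal step size and constant dual step sizes. Franci and Grammatico (arXiv:1912.04165) conjectured that it converges under restricted cocoercivity and the Robbins--Monro conditions.

Our main result disproves the conjecture. Take the primal steps $k^{-p}w(k^q)$, where $1/2<p\le1$, $0<q<1$ and $w$ is any continuous, positive, non-constant function of period one. If $p+2q=2$, there is a strongly monotone quadratic game with two agents in which, from every initial state, the strategies fail to converge with positive probability. If the algorithm starts at the exact solution, with the schedule shifted to make the steps small, this probability is arbitrarily close to one.

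Within this family of steps there is no other obstruction. If $p+2q\ne2$, the strategies approach the equilibrium set almost surely, and they converge to an equilibrium if moreover $p>2/3$. This holds for continuous restricted cocoercive pseudogradients, Lipschitz local costs on compact sets, Slater's condition and bounded variance.
\end{abstract}

\paragraph{Keywords.} Stochastic generalized Nash equilibrium problems, stochastic approximation, parametric resonance.

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), several agents minimize their own costs while competing for shared resources \cite{FK}. An equilibrium can be computed by writing the optimality conditions as a monotone inclusion and splitting the operator. The preconditioned forward--backward (FB) algorithm of Yi and Pavel \cite{YP}, a relative of the primal--dual method of Condat and V\~u \cite{Condat,Vu}, does this in a distributed way with one pseudogradient evaluation per iteration.

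In a stochastic GNEP (SGNEP) the costs are expectations, and the pseudogradient has to be sampled. The sample average approximation (SAA) scheme uses constant steps and growing batches. The stochastic approximation (SA) scheme uses one sample and steps $\alpha_k$ that satisfy the Robbins--Monro conditions $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ \cite{RM}.

Franci and Grammatico \cite{FG} analyze the FB algorithm under restricted cocoercivity, with SAA when there are shared constraints and with SA when there are none. They leave SA with shared constraints as an open problem. Since only the primal update is noisy, they let only the primal step vanish, and they conjecture that the algorithm then converges \cite[Conjecture 1]{FG}. Their later algorithms for games with shared constraints again use growing batches \cite{FG2,FG3}.

The available theory for varying steps does not decide this conjecture. The variable metric results in \cite{CV,CDEST} require the relative decreases of the steps to be summable, so the steps cannot vanish. The almost sure convergence theorem in \cite{RVV} needs steps bounded away from zero and summable variances. For vanishing steps, that paper assumes monotonicity of the steps and bounds an ergodic gap. In \cite{BHS,LCXX} the dual step vanishes together with the primal one.

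In this paper we show that the conjecture is false and locate its failure. Our contributions are as follows.
\begin{itemize}
\item For every continuous, positive, non-constant $1$-periodic $w$ and every $p\in(1/2,1]$, we construct a strongly monotone quadratic game in which the steps $k^{-p}w(k^{1-p/2})$ destroy almost sure convergence of the strategies, whatever the initial state (Section \ref{sec:neg}). One such sequence is $(2+\cos2\pi\sqrt k)/k$.
\item Under the regularity conditions of Section \ref{sec:problem}, and restricted cocoercivity or restricted strict monotonicity, we prove that the strategies approach the equilibrium set almost surely if the steps satisfy a non-resonance condition. They converge if also $\sum\alpha_k^{3/2}<\infty$. The steps need not be monotone or have finite total variation (Section \ref{sec:pos}).
\item The two results match. Among the steps $k^{-p}w(k^q)$ with $0<q<1$, convergence to the equilibrium set can fail if and only if $p+2q=2$. Moreover, the condition $|\alpha_{k+1}-\alpha_k|=o(\alpha_k^{3/2})$ excludes failure, while $|\alpha_{k+1}-\alpha_k|\le\varepsilon\alpha_k^{3/2}$ does not, for any $\varepsilon>0$.
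\end{itemize}

The mechanism is parametric resonance, which is classical for Hill's equation \cite{Borg,MW}. It has been identified in momentum methods under covariate shift \cite{Banman} and, closest to our setting, in periodically modulated primal--dual learning \cite{Baelde}. Both works study Floquet instability with non-vanishing learning rates. Here the game is fixed and the steps are square summable. Also, linear instability is not enough for our purpose, because the projections dissipate energy and could confine the oscillation to a shrinking neighborhood of the equilibrium. The main part of our construction shows that the oscillation survives them. We use the limit argument for reflected recursions that is standard in SA \cite{KY}. On the positive side, we borrow from \cite{NO,YNW} the idea of controlling multipliers through a Slater point.

\section{Notation and preliminaries}

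As in \cite{FG}, a Standing Assumption is always in force, and an Assumption is in force only where it is invoked.

We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\norm{y}_M^2=\ip{My,y}$ for $M\succ0$. The symbol $\col$ stacks vectors, $[v]_j$ is the $j$-th entry of $v$, and $\mathbf 1$ is a vector of ones. Inequalities between vectors are entrywise. The distance from a set, the projection onto it and the proximal operator are $\dist$, $\proj$ and $\prox$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Besides Gronwall's and Doob's inequalities, we use Bernstein's inequality \cite[Chapter 11]{Boas}: if $f$ is entire, $|f(\omega)|\le Ce^{\tau|\omega|}$ on $\mathbb C$ and $|f|\le B$ on $\RR$, then $|f''|\le\tau^2B$ on $\RR$.

\section{Stochastic generalized Nash equilibrium problems}\label{sec:problem}

\subsection{Problem formulation}

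Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\RR^{n_i}$ to minimize $\EE[f_i(x,\xi)]+g_i(x_i)$, where $x=\col(x_1,\dots,x_N)$ and $f_i$ is convex and continuously differentiable in $x_i$. With $\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\RR^m$, the feasible set is $\mc X=\{x\in\Omega\mid Ax\le b\}$. Put
$$\FF(x)=\col\big((\EE[\nabla_{x_i}f_i(x,\xi)])_i\big),\qquad g(x)=\textstyle\sum_ig_i(x_i).$$

\begin{standassumption}[Regularity]\label{sa:reg}
Each $g_i$ is convex, its domain $\Omega_i$ is nonempty, compact and convex, and $g_i$ is Lipschitz continuous on $\Omega_i$. The mapping $\FF$ is continuous on $\Omega$.
\end{standassumption}

\begin{standassumption}[Slater's condition]
There is $\hat x\in\Omega$ with $A\hat x<b$.
\end{standassumption}

A variational equilibrium (v-SGNE) is a point $x^*\in\mc X$ such that
\begin{equation}\label{eq:vi}
\ip{\FF(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mc X.
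\end{equation}
These points form a nonempty compact set $\mc S$.

\begin{assumption}[Restricted monotonicity properties]\label{as:mono}
One of the following holds for all $x\in\Omega$ and $x^*\in\mc S$:
\begin{enumerate}
\item[(i)] restricted cocoercivity, $\ip{\FF(x)-\FF(x^*),x-x^*}\ge\beta\norm{\FF(x)-\FF(x^*)}^2$ with a fixed $\beta>0$;
\item[(ii)] restricted strict monotonicity, $\ip{\FF(x)-\FF(x^*),x-x^*}>0$ if $x\ne x^*$.
\end{enumerate}
\end{assumption}

\subsection{Single-sample preconditioned forward--backward algorithm}

Each agent keeps a multiplier $\lambda_i\in\RR^m_{\ge0}$ and an auxiliary variable $z_i\in\RR^m$, and exchanges them over a weighted graph with Laplacian $L$. Let $\bL=L\otimes I_m$ and $\bA=\diag(A_1,\dots,A_N)$. The vectors $\lambda$, $z$, $\mathbf b$ stack the local ones, and $\nu$, $\sigma$ are the diagonal matrices of the local step sizes $\nu_i,\sigma_i>0$. The primal step $\alpha_k$ is common to all agents. The steps and the initial state are deterministic.

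\begin{algorithm}[h]
\caption{Preconditioned Forward--Backward with one sample \cite{FG}}\label{alg}
Initialization: $k_0\ge1$, $x_i^{k_0}\in\Omega_i$, $\lambda_i^{k_0}\in\RR^m_{\ge0}$, $z_i^{k_0}\in\RR^m$.\\
Iteration $k\ge k_0$: agent $i$ draws $\xi_i^k$ and computes
$$\begin{aligned}
x_i^{k+1}&=\prox_{\alpha_kg_i}\big[x_i^k-\alpha_k(\nabla_{x_i}f_i(x^k,\xi_i^k)+A_i^\top\lambda_i^k)\big]\\
z_i^{k+1}&=z_i^k-\nu_i(\bL\lambda^k)_i\\
\lambda_i^{k+1}&=\proj_{\RR^m_{\ge0}}\big[\lambda_i^k+\sigma_i\big(A_i(2x_i^{k+1}-x_i^k)-b_i+(\bL(2z^{k+1}-z^k-\lambda^k))_i\big)\big]
\end{aligned}$$
\end{algorithm}

Algorithm \ref{alg} is the expansion of the operator iteration in \cite[Section 7]{FG}, whose preconditioner is
$$\Phi_k=\begin{bmatrix}\alpha_k^{-1}I&0&-\bA^\top\\0&\nu^{-1}&-\bL\\-\bA&-\bL&\sigma^{-1}\end{bmatrix},\quad\text{with lower block}\quad M=\begin{bmatrix}\nu^{-1}&-\bL\\-\bL&\sigma^{-1}\end{bmatrix}.$$
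The sign of $A_i^\top\lambda_i^k$ and the scaling of the proximal operator follow this operator form; the pseudocode in \cite{FG} misprints them. A large $k_0$ shifts the step size sequence so that it meets any prescribed upper bound.

\begin{standassumption}[Graph and dual steps]\label{sa:dual}
The graph is undirected and connected, and $M-\frac12\diag(0,\bL)\succ0$.
\end{standassumption}

The step size bounds in \cite[Assumption 2]{FG} imply this inequality. Indeed, they give $\Phi_k\succ d^*I$, where $d^*$ is the largest weighted degree, and $\bL\preceq2d^*I$.

Let $\epsilon_k=\col((\nabla_{x_i}f_i(x^k,\xi_i^k))_i)-\FF(x^k)$, and let $\mc F_k$ be generated by the samples drawn before iteration $k$.

\begin{standassumption}[Stochastic error]
For all $k$, $\EE[\epsilon_k|\mc F_k]=0$ and $\EE[\norm{\epsilon_k}^2|\mc F_k]\le C$ a.s.
\end{standassumption}

\begin{standassumption}[Robbins--Monro steps]\label{sa:rm}
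$\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{standassumption}

In this setting, \cite[Conjecture 1]{FG} asserts that Algorithm \ref{alg} converges to a v-SGNE whenever Assumption \ref{as:mono}(i) and the bounds in \cite[Assumption 2]{FG} hold.

\section{Non-convergence with resonant step sizes}\label{sec:neg}

We consider a power law modulated by cycles of growing length.

\begin{assumption}[Modulated steps]\label{as:mod}
$\alpha_k=k^{-p}w(k^q)$, where $1/2<p\le1$, $0<q<1$, and $w:\RR\to(0,\infty)$ is continuous, $1$-periodic and not constant.
\end{assumption}

These steps satisfy Standing Assumption \ref{sa:rm}. We test them on the following game.

\begin{example}\label{ex}
Let $G>0$ and $0<\delta\le1/4$. Two agents choose $x_1,x_2\in[-1,1]$. Each $g_i$ is the indicator function of $[-1,1]$, and
$$f_1(x,\xi)=\tfrac12x_1^2+\xi x_1,\qquad f_2(x,\xi)=\tfrac12x_2^2+x_2,$$
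with independent standard Gaussian samples. The shared constraints $|x_1|\le\delta x_2$ are written with
$$A_1=G\col(1,-1),\qquad A_2=-G\delta\col(1,1),\qquad b_1=b_2=0.$$
The graph is one edge of unit weight, $\nu_i=1/4$ and $\sigma_i=1/(4+G)$.
\end{example}

Here $\FF(x)=x+\col(0,1)$ is strongly monotone and $1$-cocoercive, and $(0,1/2)$ is a Slater point. The unique equilibrium $x^*=0$ is interior to $\Omega$. The two shared constraints are active and linearly independent, and both have multiplier $\lambda^*=1/(2G\delta)>0$. We call the state $x=0$, $z=0$, $\lambda=\lambda^*\mathbf 1$ the \emph{exact solution}. All Standing Assumptions hold. If $k_0$ is so large that $\alpha_k\le1/(2+2G)$ for $k\ge k_0$, then \cite[Assumption 2]{FG} also holds, with $\gamma=2$ and $\norm{\Phi_k^{-1}}\le1/2$.

\begin{theorem}\label{th:neg}
Let Assumption \ref{as:mod} hold with $p+2q=2$. There are $G$ and $\delta$, depending only on $w$ and $p$, such that for Algorithm \ref{alg} applied to Example \ref{ex} the event
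$$\mc E=\Big\{\limsup_{k\to\infty}|x_1^k|\ge\tfrac12\Big\}$$
has the following properties:
\begin{enumerate}
\item[(i)] $\PP(\mc E)>0$ for every $k_0$ and every initial state;
\item[(ii)] $\PP(\mc E)\to1$ as $k_0\to\infty$ if the initial state is the exact solution.
\end{enumerate}
In particular, \cite[Conjecture 1]{FG} is false.
\end{theorem}
\begin{proof}
See Appendices \ref{app:limit} and \ref{app:neg}.
\end{proof}

Let us describe the mechanism informally. The strategy $x_1$ and the difference of the two multipliers form an oscillator whose period is of order $\alpha_k^{-1/2}$, that is, $k^{p/2}$ iterations. Strong monotonicity removes only a fraction $O(\alpha_k^{1/2})$ of its energy per period. A cycle of the step size lasts on the order of $k^{1-q}$ iterations. If $p+2q=2$, the two lengths stay proportional forever, and for a suitable $G$ each cycle adds a fixed fraction to the energy. The narrow wedge $|x_1|\le\delta x_2$ is scale invariant, so the growth can continue from the level of the noise up to the boundary of $\Omega$.

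\begin{remark}
On $\mc E$, a shared constraint is violated infinitely often by an amount bounded away from zero. Neither the game nor the steps are at fault on their own. The SAA algorithm converges on Example \ref{ex} by \cite[Theorem 1]{FG}, and the steps are admissible for SA without shared constraints \cite[Theorem 2]{FG}. We note that the proof obtains $\delta$ by compactness and gives no explicit value.
\end{remark}

\section{Convergence analysis with non-resonant step sizes}\label{sec:pos}

We now ask that the steps look constant, in an averaged sense, on the time scale $\alpha_k^{-1/2}$. Both slower and faster variations are allowed.

\begin{assumption}[Non-resonance]\label{as:nr}
There are positive sequences $(h_k)$ and $(\bar\alpha_k)$ such that $ch_k^2\le\alpha_k\le Ch_k^2$, $h_{k+1}^{-1}-h_k^{-1}\to0$ and, for every $T>0$,
\begin{equation}\label{eq:nr}
\max_{0\le n\le T/h_k}\Big|\sum_{l=k}^{k+n-1}(\alpha_l-\bar\alpha_k)\Big|=o(h_k)\quad\text{as }k\to\infty.
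\end{equation}
\end{assumption}

The first two conditions give $h_k\to0$, $h_k^{-1}=o(k)$ and, for every $T$,
\begin{equation}\label{eq:slow}
h_l/h_k\to1\quad\text{uniformly over }|l-k|\le T/h_k.
\end{equation}

\begin{theorem}\label{th:pos}
Let Assumptions \ref{as:mono} and \ref{as:nr} hold. For every $k_0$ and every initial state, Algorithm \ref{alg} satisfies $\dist(x^k,\mc S)\to0$ a.s. If in addition $\sum_k\alpha_k^{3/2}<\infty$, or $\mc S$ is a singleton, then $(x^k)$ converges a.s. to a v-SGNE.
\end{theorem}
\begin{proof}
See Appendix \ref{app:pos}.
\end{proof}

\begin{remark}
Theorem \ref{th:pos} makes no claim about convergence of the multipliers. It uses the continuity conditions of Standing Assumption \ref{sa:reg}, which are stronger than the standing assumptions of \cite{FG}. They cover indicator functions of $\Omega_i$ plus finite convex penalties.
\end{remark}

Together, Theorems \ref{th:neg} and \ref{th:pos} give two sharp statements.

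\begin{corollary}[A single resonant exponent]\label{cor:iff}
Let Assumption \ref{as:mod} hold. Then $\dist(x^k,\mc S)\to0$ a.s., for all games and parameters satisfying the Standing Assumptions and Assumption \ref{as:mono} and for all initializations, if and only if $p+2q\ne2$. For $p>2/3$, the same equivalence holds for a.s. convergence of $(x^k)$ to a v-SGNE.
\end{corollary}
\begin{proof}
Necessity is Theorem \ref{th:neg}. For sufficiency we check \eqref{eq:nr} with $h_k=k^{-p/2}$. Uniformly over $k\le l\le k+T/h_k$, we have $l/k\to1$ and $\alpha_l=h_k^2(w(l^q)+o(1))$.

If $p+2q<2$, then $l^q-k^q\to0$ on this range. Since $w$ is uniformly continuous, $\bar\alpha_k=\alpha_k$ works.

If $p+2q>2$, let $\bar w=\int_0^1w$. The increments $(l+1)^q-l^q\sim qk^{q-1}$ tend to zero, so
$$w(l^q)-\bar w=\frac{k^{1-q}}q\int_{l^q}^{(l+1)^q}(w-\bar w)+o(1).$$
The primitive of $w-\bar w$ is bounded. Hence the partial sums of $w(l^q)-\bar w$ are $O(k^{1-q})+o(1/h_k)=o(1/h_k)$, and $\bar\alpha_k=h_k^2\bar w$ works. Finally, $\sum\alpha_k^{3/2}<\infty$ when $p>2/3$.
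\end{proof}

For instance, the steps $(2+\cos2\pi k^q)/k$ guarantee convergence for every $q\in(0,1)$ except $q=1/2$.

\begin{corollary}[Sharp bound on the increments]
If $|\alpha_{k+1}-\alpha_k|=o(\alpha_k^{3/2})$, then Assumption \ref{as:nr} holds. For every $\varepsilon>0$, there are steps covered by Theorem \ref{th:neg} with $|\alpha_{k+1}-\alpha_k|\le\varepsilon\alpha_k^{3/2}$ for all large $k$.
\end{corollary}
\begin{proof}
In the first case $h_k=\sqrt{\alpha_k}$ satisfies $h_{k+1}^{-1}-h_k^{-1}\to0$, and \eqref{eq:slow} gives \eqref{eq:nr} with $\bar\alpha_k=\alpha_k$. In the second case take $\alpha_k=(1+\varepsilon'\cos2\pi\sqrt k)/k$ with $\varepsilon'$ small. Then $|\alpha_{k+1}-\alpha_k|\le\pi\varepsilon'k^{-3/2}+2k^{-2}$.
\end{proof}

\section{An open problem}

If $\mc S$ is not a singleton and $\sum\alpha_k^{3/2}=\infty$, Theorem \ref{th:pos} gives convergence only to the set $\mc S$. Our estimates leave an average error of order $\alpha_k^{3/2}$ per iteration. We do not know whether non-resonant oscillating steps can turn this error into a persistent drift along $\mc S$. We also do not claim that Assumption \ref{as:nr} is necessary outside the family in Corollary \ref{cor:iff}.

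\section{Conclusion}

With shared constraints and constant dual steps, the Robbins--Monro conditions do not ensure convergence of the single-sample FB algorithm, even in strongly monotone quadratic games. The algorithm has a time scale of $\alpha_k^{-1/2}$ iterations on which oscillating steps can cause resonance. Under the regularity and monotonicity conditions above, periodic modulations of a power law on this scale can prevent convergence to the equilibrium set, and slower or faster ones cannot.

\appendix

\section{Properties of the dual update}\label{app:dual}

This appendix is deterministic and does not use the primal update. Put
$$y=\col(z,\lambda),\quad\bar\sigma=\Big(\sum_i\sigma_i^{-1}\Big)^{-1},\quad\pi_i=\bar\sigma/\sigma_i,\quad\bar\lambda=\sum_i\pi_i\lambda_i.$$
By connectivity, $\norm{\lambda-\mathbf 1\otimes\bar\lambda}\le C\norm{\bL\lambda}$. For a fixed $\hat z\in\RR^{Nm}$, define
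\begin{gather*}
e^k=\bA(2x^{k+1}-x^k)-\mathbf b+\bL\hat z,\qquad Y_k=\norm{\col(z^k-\hat z,\lambda^k)}_M,\\
Q_k=\norm{\bL(z^k-\hat z)}+\norm{\bL\lambda^k},\\
D_k=\norm{y^{k+1}-y^k}^2+\norm{\bL\lambda^k}^2+\norm{\bL\lambda^{k+1}}^2.
\end{gather*}

\begin{lemma}\label{lem:dual}
There are $c$, $C$ and $\theta\in(0,1)$, depending only on $\bL,\nu,\sigma$, such that:
\begin{enumerate}
\item[(a)] $Y_{k+1}^2\le Y_k^2-cD_k+2\ip{\lambda^{k+1},e^k}$;
\item[(b)] $Q_k\le C(\sqrt{D_k}+\norm{e^k})$;
\item[(c)] $Q_k\le C\theta^{k-l}Q_l+C\max_{l\le j<k}\norm{e^j}$ for $k>l$;
\item[(d)] $\bar\lambda^{k+1}=\bar\lambda^k+\bar\sigma(A(2x^{k+1}-x^k)-b)+\bar r^k$, where $\bar r^k\ge0$, and $[\bar r^k]_j>0$ only if $[\bar\lambda^{k+1}]_j\le C\norm{\bL\lambda^{k+1}}$.
\end{enumerate}
The same statements hold for each shared constraint separately.
\end{lemma}
\begin{proof}
The dual update acts on each constraint separately, which gives the last sentence. Write $z$ in place of $z-\hat z$. Then
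\begin{equation}\label{eq:dual}
M(y^{k+1}-y^k)=\col\big(-\bL\lambda^{k+1},\;e^k+\bL z^{k+1}-\bL\lambda^k+r^k\big),
\end{equation}
where $r^k\ge0$ and $\ip{r^k,\lambda^{k+1}}=0$. Let $y^\circ=\col(z^\circ,\lambda^\circ)\in\ker\bL\times\ker\bL$ with $\lambda^\circ\ge0$. Take the inner product of \eqref{eq:dual} with $2(y^{k+1}-y^\circ)$ and use
$$-4\ip{\bL\lambda^k,\lambda^{k+1}}=\norm{\bL^{1/2}(\lambda^{k+1}-\lambda^k)}^2-\norm{\bL^{1/2}(\lambda^{k+1}+\lambda^k)}^2.$$
By Standing Assumption \ref{sa:dual}, we obtain
\begin{equation}\label{eq:fejer}
\norm{y^{k+1}-y^\circ}_M^2\le\norm{y^k-y^\circ}_M^2-cD_k+2\ip{\lambda^{k+1}-\lambda^\circ,e^k}.
\end{equation}
The choice $y^\circ=0$ gives (a).

Since $r^k\ge0$, the second block of \eqref{eq:dual} bounds every entry of $\bL z^k$ from above by $C(\sqrt{D_k}+\norm{e^k})$. These entries sum to zero, so (b) follows.

Next let $y^\circ$ be the $M$-orthogonal projection of $y^k$ onto $\ker\bL\times\ker\bL$. Then $\lambda^\circ=\mathbf 1\otimes\bar\lambda^k\ge0$ and $\norm{\lambda^{k+1}-\lambda^\circ}\le C\sqrt{D_k}$. The $M$-distance $q_k$ of $y^k$ from this subspace lies between $cQ_k$ and $CQ_k$. By \eqref{eq:fejer}, Young's inequality and (b),
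$$q_{k+1}^2\le q_k^2-cD_k+C\norm{e^k}^2\le\theta^2q_k^2+C\norm{e^k}^2,$$
which gives (c).

For (d), sum the second block of \eqref{eq:dual} over the agents. If $[\bar r^k]_j>0$, then $[\lambda_i^{k+1}]_j=0$ for some $i$.
\end{proof}

Since $\Omega$ is compact, (c) with $\hat z=0$ and the update formulas give
\begin{equation}\label{eq:bdd}
\norm{\bL z^k}+\norm{\bL\lambda^k}+\norm{y^{k+1}-y^k}\le C\quad\text{for all }k,
\end{equation}
where $C$ is deterministic and also depends on the game and the initial state.

\section{The limit oscillator}\label{app:limit}

Let $w$ be as in Assumption \ref{as:mod}. We first study Hill's equation for $X=(u,\mu)$,
\begin{equation}\label{eq:hill}
\dot u=-w(t)\mu,\qquad\dot\mu=Ku.
\end{equation}
The next lemma is classical in substance \cite{Borg,MW}. We prove it because $w$ is only continuous and the orientation of the two solutions matters later.

\begin{lemma}\label{lem:hill}
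There are $K_0>0$ and an integer $n_0\ge1$ such that, for all $K>K_0$ close to $K_0$, \eqref{eq:hill} has solutions $e^{\pm\kappa t}P_\pm(t)$ with
$$\kappa>0,\qquad P_\pm(t+1)=(-1)^{n_0}P_\pm(t),\qquad\det(P_-,P_+)>0.$$
The polar angles of $P_\pm$ increase by $n_0\pi$ per period. As $K\downarrow K_0$, $\kappa\to0$ and $P_\pm$ converge uniformly to the same nonzero solution $P_0$ of \eqref{eq:hill} with $K=K_0$.
\end{lemma}
\begin{proof}
The monodromy matrix, that is, the time-one map of \eqref{eq:hill}, has determinant one. Its trace $\Delta(\omega)$ for $K=\omega^2$ is entire, and $\Delta(\omega)=2-\omega^2\int_0^1w+O(\omega^4)$. Since $w$ is not constant, $\int_0^1\sqrt w<(\int_0^1w)^{1/2}$. So there is a smooth positive $\psi$, close to $\sqrt w$, with
$$\tau:=\frac12\int_0^1\Big(\psi+\frac w\psi\Big)<\Big(\int_0^1w\Big)^{1/2}.$$
For complex $\omega$, the function $E=|\omega u|^2/\psi+\psi|\mu|^2$ satisfies
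$$\dot E\le\big(|\dot\psi|/\psi+|\omega|(\psi+w/\psi)\big)E.$$
Hence $|\Delta(\omega)|\le Ce^{\tau|\omega|}$. If $|\Delta|\le2$ on $\RR$, Bernstein's inequality would give $2\int_0^1w=|\Delta''(0)|\le2\tau^2$, which is false. So the monodromy is hyperbolic for some $K_1>0$.

The polar angle of $X$ obeys $\dot\phi=K\cos^2\phi+w\sin^2\phi$. The function $\Theta_K(\phi(0))=\phi(1)-\phi(0)$ is $\pi$-periodic and jointly continuous. For $K>0$ it is positive and strictly increasing in $K$. Area preservation gives $1+\Theta_K'=\norm{X(0)}^2/\norm{X(1)}^2$, and the real eigendirections of the monodromy are the points where $\Theta_K\in\pi\mathbb Z$. Thus $\Theta_{K_1}-n_0\pi$ changes sign for some $n_0\ge1$. Also $\max\Theta_0<\pi$, because multiples of $\pi$ are equilibria of the angle equation at $K=0$. Therefore there is $K_0\in(0,K_1)$ with $\max\Theta_{K_0}=n_0\pi$. For $K\in[K_0,K_1]$ we have $\min\Theta_K<n_0\pi\le\max\Theta_K$, so the monodromy is not $\pm I$.

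A maximizer $\phi_0$ of $\Theta_{K_0}$ is an eigendirection with eigenvalue $(-1)^{n_0}$, so it is unique modulo $\pi$. As $K\downarrow K_0$, the component $(\phi_-,\phi_+)$ of $\{\Theta_K>n_0\pi\}$ that contains $\phi_0$ therefore shrinks to $\phi_0$. Its endpoints $\phi_\pm$ are eigendirections with eigenvalues $(-1)^{n_0}e^{\pm\kappa}$, where $\kappa\ne0$. Since $\Theta_K'(\phi_-)\ge0$, we have $\kappa>0$. Take $P_\pm(0)=(\cos\phi_\pm,\sin\phi_\pm)$.
\end{proof}

We now add the effect of the projections.

\begin{definition}\label{def:limit}
A \emph{limit trajectory} consists of $B\in(0,\infty]$, a Lipschitz path $X=(u,\mu)$ on a compact interval, and a function $s$ that is Lipschitz or identically $\infty$. We require $|u|\le B$, $|\mu|\le s$ and, almost everywhere,
\begin{equation}\label{eq:limit}
\dot u=-w\mu-\gamma_1u,\qquad\dot\mu=Ku-\gamma_2\mu,\qquad\dot s=\gamma_2s.
\end{equation}
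Here $\gamma_1,\gamma_2\ge0$, $\gamma_1=0$ where $|u|<B$, and $\gamma_2=0$ where $|\mu|<s$. The last equation is omitted if $s\equiv\infty$. A \emph{contact} is a time at which $|u|=B$ or $|\mu|=s$.
\end{definition}

Almost everywhere on $\{|u|=B\}$ we have $\dot u=0$, so $\gamma_1u=-w\mu$. Almost everywhere on $\{|\mu|=s\}$ we have $\dot\mu=\gamma_2\mu$, so $\gamma_2\mu=Ku/2$. Consequently
\begin{equation}\label{eq:signs}
\norm{\dot X}\le C\norm X,\qquad(\gamma_2-\gamma_1)u\mu\ge0.
\end{equation}
In particular, a path that starts away from zero never reaches zero. Moreover,
\begin{equation}\label{eq:runmax}
s(t)=\max\Big\{s(t'),\max_{[t',t]}|\mu|\Big\}\quad\text{for }t'\le t.
\end{equation}

Write $X=a_-P_-(t)+a_+P_+(t)$, $a=a_-+a_+$ and $\vartheta=a_+/a$. Given $\vartheta_0>0$, define the rotating sectors
$$\mc C(t)=\{a\ne0,\ \vartheta_0<\vartheta<2\},\qquad\bar{\mc C}(t)=\{a\ne0,\ \vartheta_0\le\vartheta\le2\}.$$
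They contain the growing solution ($\vartheta=1$) and exclude the decaying one ($\vartheta=0$).

\begin{lemma}\label{lem:sector}
For every $K>K_0$ close enough to $K_0$, there are $\vartheta_0\in(0,1/2)$ and $T>3$ with the following property. If a limit trajectory on $[t_0,t_0+T+3]$ satisfies $X(t)\in\bar{\mc C}(t)$ on $[t_0,t_0+2]$, then:
\begin{enumerate}
\item[(i)] $X(t)\in\mc C(t)$ on $[t_0+2,t_0+T+3]$;
\item[(ii)] there is $t_1\in[t_0+3,t_0+T]$ such that $|u(t_1)|=B$ or
$$\norm{X(t_1)}=\max_{[t_0,t_1]}\norm X\ge3\norm{X(t_0)}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: there is no contact near the decaying direction.} In this step $C$ does not depend on $K$, and $\varepsilon$ denotes quantities that tend to zero as $K\downarrow K_0$, uniformly over trajectories. Suppose that $a\ne0$ and $0\le\vartheta\le2$ on $[t-2,t]$. By symmetry we may take $a>0$. Then $X=a(P_0+O(\varepsilon))$ on this interval.

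Let $(R,\phi)$ and $(R_-,\phi_-)$ be polar coordinates of $X$ and of the decaying solution, and put $\psi=\phi-\phi_-$. Then $0\le\psi\le\varepsilon\vartheta$. From \eqref{eq:limit},
$$\dot\phi=K\cos^2\phi+w\sin^2\phi-\ell,\qquad\dot R/R=(K-w)\sin\phi\cos\phi-d,$$
where $\ell=(\gamma_2-\gamma_1)u\mu/R^2\ge0$ and $d=(\gamma_1u^2+\gamma_2\mu^2)/R^2\ge0$. Subtracting the equations of the decaying solution gives
\begin{equation}\label{eq:polar}
|\dot\psi+\ell|\le C\psi,\qquad\big|\big(\log(R/R_-)\big)'+d\big|\le C\psi.
\end{equation}
Let $\tau\in[t-1,t]$. The second inequality and $d\ge0$ give $a(t')\ge(1-\varepsilon)a(\tau)$ for all $t'\in[\tau-1,\tau]$.

Suppose that $|u(\tau)|=B$. Then $|u(\tau)|\ge|u(t')|$ for all such $t'$. Hence the first coordinate of $P_0(\tau)$ is within $\varepsilon$ of its maximum modulus. At the exact maximizers, the second coordinate of $P_0$ vanishes by \eqref{eq:hill}. By compactness, $|\mu(\tau)|\le\varepsilon|u(\tau)|$. If instead $|\mu(\tau)|=s(\tau)$, then $|\mu(\tau)|\ge|\mu(t')|$ by \eqref{eq:runmax}, and the same argument gives $|u(\tau)|\le\varepsilon|\mu(\tau)|$. It follows that $\ell\le\varepsilon d$ a.e. on $[t-1,t]$.

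Put $\mc D=\int_{t-1}^td$. By \eqref{eq:polar} and Gronwall's inequality backward from $t$,
$$\psi_{\max}:=\max_{[t-1,t]}\psi\le C(\vartheta(t)+\varepsilon\mc D),\qquad\log\frac{R(t-1)}{R(t)}\ge\kappa+\mc D-C\psi_{\max}.$$
Also, $\phi(t-1)$ differs from $\phi(t)-n_0\pi$ by at most $\psi_{\max}\le\varepsilon$. If $|u(t)|=B$, then $|\cos\phi(t)|\ge1-\varepsilon$, and so
$$0\ge\log\frac{|u(t-1)|}{|u(t)|}\ge\kappa+\mc D-C_1(\vartheta(t)+\varepsilon\mc D).$$
If $|\mu(t)|=s(t)$, the same chain holds with $\mu$ in place of $u$. Fix $K$ so close to $K_0$ that $C_1\varepsilon\le1$. A contact at $t$ then forces $\vartheta(t)\ge\kappa/C_1$. Choose $\vartheta_0<\min\{\kappa/C_1,1/2\}$. From now on constants may depend on $K$.

\emph{Step 2: invariance.} Along \eqref{eq:hill} we have $\dot\vartheta=2\kappa\vartheta(1-\vartheta)$. At a fixed time $\vartheta$ is an increasing function of $\phi$, since $\det(P_-,P_+)>0$. As $\ell\ge0$, a limit trajectory satisfies $\dot\vartheta\le2\kappa\vartheta(1-\vartheta)$, with equality away from contacts.

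Suppose that $X\in\bar{\mc C}$ on $[t_0,t]$, where $t\ge t_0+2$. If $\vartheta(t)=2$, then $\vartheta$ is strictly decreasing near $t$, so it exceeded $2$ just before $t$. If $\vartheta(t)=\vartheta_0$, then Step 1 and continuity exclude contacts near $t$. So $\vartheta$ is strictly increasing there, and it was below $\vartheta_0$ just before $t$. Both cases are impossible, and hence $X(t)\in\mc C(t)$. Since $X$ never vanishes, (i) follows by continuity.

\emph{Step 3: growth.} Scale so that $\norm{X(t_0)}=1$. By \eqref{eq:signs}, $c\le\norm X\le C_2$ on $[t_0,t_0+3]$, and we take $C_2\ge3$. If (ii) fails, then $|u|<B$ and $\norm X\le C_2$ on $[t_0+3,t_0+T]$. During one period $\phi$ advances by $n_0\pi+O(\varepsilon)$, so $s(t_0+3)\ge c$. By \eqref{eq:limit} and \eqref{eq:runmax}, $\int_{t_0+3}^{t_0+T}\gamma_2\le\log(C_2/c)$.

In the sector, $c\norm X\le|a_+|\le C\norm X$. Since $\gamma_1=0$, \eqref{eq:limit} gives $(\log|a_+|)'\ge\kappa-C\gamma_2$. Thus $\norm{X(t_0+T)}\ge ce^{\kappa T}$ with $c$ independent of $T$. For large $T$ this contradicts $\norm X\le C_2$.
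\end{proof}

\section{Proof of Theorem \ref{th:neg}}\label{app:neg}

Fix $K$, $\vartheta_0$ and $T$ as in Lemma \ref{lem:sector}, with $K$ so close to $K_0$ that also $e^{2\kappa}<3/2$. Choose $G$ such that $G^2/(q^2(4+G))=K$. Put $t_k=k^q$ and $h_k=qk^{q-1}$. Since $p+2q=2$,
$$\alpha_k=h_k^2w(t_k)/q^2,\qquad t_{k+1}-t_k\sim h_k.$$
Label the two constraints by $\pm$, write $\xi^k=\xi_1^k$, and define
\begin{gather*}
u^k=x_1^k,\qquad v^k=x_2^k,\qquad\Lambda_\pm^k=Gh_k(\bar\lambda_\pm^k-\lambda^*)/q^2,\\
\mu^k=\Lambda_+^k-\Lambda_-^k,\quad\Sigma^k=\Lambda_+^k+\Lambda_-^k,\quad X^k=(u^k,\mu^k),\quad V_k=|v^k|+|\Sigma^k|.
\end{gather*}
We use $Q_k$ from Appendix \ref{app:dual} with $\hat z=0$.

\subsection{Estimates on a window}

A \emph{window} is a set $\{k\ge l\mid t_k\le t_l+T'\}$ with $T'$ fixed. In this subsection $o(\cdot)$ refers to $l\to\infty$. Constants may depend on $T'$, but not on $\delta$ or on the trajectory. A window has $O(1/h)$ elements, where $h=h_l$, and $h_k/h\to1$ uniformly on it. Inside a window we replace $h_k$ by $h$ in the definition of $\Lambda_\pm^k$. This multiplies $\mu^k$ and $\Sigma^k$ by $1+o(1)$, which does not affect the limits taken below.

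Put $w_k=q^2\alpha_k/h^2=w(t_k)+o(1)$ and $\Lambda^*=Gh\lambda^*/q^2$. By Algorithm \ref{alg}, the identity $2G\delta\lambda^*=1$ and Lemma \ref{lem:dual}(d),
\begin{equation}\label{eq:rec}
\begin{aligned}
u^{k+1}&=\proj_{[-1,1]}\big[u^k-hw_k\mu^k-\alpha_k\xi^k+O(h^2)(|u^k|+Q_k)\big],\\
v^{k+1}&=\proj_{[-1,1]}\big[v^k+\delta hw_k\Sigma^k+O(h^2)(|v^k|+Q_k)\big],\\
\Lambda_\pm^{k+1}&=\Lambda_\pm^k+\tfrac12hK\big(\pm(2u^{k+1}-u^k)-\delta(2v^{k+1}-v^k)\big)+r_\pm^k.
\end{aligned}
\end{equation}
Here $\Lambda_\pm^k\ge-\Lambda^*$ and $r_\pm^k\ge0$, and $r_\pm^k>0$ only if $\Lambda_\pm^{k+1}+\Lambda^*\le ChQ_{k+1}$.

Each of these four scalar sequences, say $(\chi^k)$, stays in an interval. Its increment is a \emph{free} part $\varphi_k$ plus a \emph{push}, which comes from the projection or from $r^k_\pm$. An upward push leaves the sequence within some tolerance $\varepsilon$ of the lower endpoint, and a downward push leaves it within $\varepsilon$ of the upper endpoint. The tolerance is zero for $u$ and $v$. For $k_1<k_2$, we claim that
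\begin{equation}\label{eq:osc}
|\chi^{k_2}-\chi^{k_1}|\le\varepsilon+\max_{k_1\le j\le k_2}\Big|\sum_{k=j}^{k_2-1}\varphi_k\Big|.
\end{equation}
Indeed, let $j\le k_2$ be the index just after the last upward push since $k_1$, or $j=k_1$ if there is none. Then $\chi^j\le\chi^{k_1}+\varepsilon$ and $\chi^{k_2}\le\chi^j+\sum_{k=j}^{k_2-1}\varphi_k$. The lower bound is symmetric.

Let $\mc N$ be the maximum of $|\sum_{j=l}^k\alpha_j\xi^j|$ over the window. Suppose that $R>0$ satisfies
\begin{equation}\label{eq:R}
\max\{\norm{X^l},\,\mc N,\,\sqrt h\,Q_l\}\le R,\quad\text{and}\quad V_l\le2R\ \text{ or }\ R\ge\tfrac12.
\end{equation}
Let $U_k=R+\max_{l\le j\le k}(|u^j|+|v^j|+\sum_\pm|\Lambda_\pm^j-\Lambda_\pm^l|)$. Since $\mathbf b=0$, Lemma \ref{lem:dual}(c) gives $hQ_k\le C\sqrt h\,U_k$. Also $|\mu^k|\le U_k$. If $V_l\le2R$, then $|v^l|\le2R$ and $|\Sigma^k|\le2U_k$. If $R\ge1/2$, then $|v^k|\le2R$ throughout. In both cases \eqref{eq:osc} gives
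$$U_k\le CR+Ch\sum_{j=l}^{k-1}U_j+C\sqrt h\,U_k.$$
By Gronwall's inequality and Lemma \ref{lem:dual}(c), for large $l$ we have on the window
\begin{equation}\label{eq:apriori}
U_k\le CR,\qquad Q_k\le C\theta^{k-l}Q_l+CR.
\end{equation}

Finally, let $\tilde X$ solve \eqref{eq:hill} from $\tilde X(t_l)=X^l$, with a jump $(-\alpha_j\xi^j,0)$ at each time $t_{j+1}$. Under \eqref{eq:R}, as long as $u$ and $\Lambda_\pm$ receive no push,
\begin{equation}\label{eq:linear}
X^k=\tilde X(t_k)+o(R)\quad\text{uniformly on the window}.
\end{equation}
To see this, sum \eqref{eq:rec}. The terms with $v$ cancel in $\mu$, and the term $hK(u^{k+1}-u^k)$ telescopes. By \eqref{eq:apriori} and the uniform continuity of $w$, the piecewise constant interpolation of $X^k$ satisfies the integral equation of $\tilde X$ up to $o(R)$. Gronwall's inequality gives \eqref{eq:linear}.

\subsection{Persistence and onset of the oscillation}

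Call an index $l$ \emph{good} if
\begin{enumerate}
\item[(G1)] $X^k\in\mc C(t_k)$ whenever $t_l\le t_k\le t_l+2$;
\item[(G2)] $V_l\le2\norm{X^l}$ or $\norm{X^l}\ge1/2$;
\item[(G3)] $\sqrt{h_l}\,Q_l\le\norm{X^l}$.
\end{enumerate}
Write $\mc N_l$ for the quantity $\mc N$ of the window that starts at $l$ and has length $T+3$.

\begin{lemma}\label{lem:cont}
There is $\eta\in(0,1/4]$ such that the following holds for all $\delta\le\eta$, all initial states and all values of the samples. If $l\ge1/\eta$ is good and $\mc N_l\le\eta\norm{X^l}$, then there is a good $l'>l$ with $t_{l'}\le t_l+T+1$ such that $|u^{l'}|\ge1/2$ or $\norm{X^{l'}}\ge2\norm{X^l}$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$, $l\to\infty$ and $\mc N_l/R\to0$, where $R=\norm{X^l}>0$. Condition \eqref{eq:R} holds along it. By \eqref{eq:osc} and \eqref{eq:apriori}, $u^k/R$ and $(\Lambda_\pm^k-\Lambda_\pm^l)/R$ are bounded functions of $t_k$ that are uniformly Lipschitz up to an additive $o(1)$. Shift time by integers and use the Arzel\`a--Ascoli theorem. Along a subsequence,
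$$t_l\to t_0,\quad 1/R\to B\in[0,\infty],\quad X^k/R\to X,\quad(\Sigma^k+2\Lambda^*)/R\to s,$$
where the paths converge uniformly on $[t_0,t_0+T+3]$, $X=(u,\mu)$ is Lipschitz, and $s$ is Lipschitz or identically $\infty$. We may assume that the same alternative of (G2) holds along the subsequence. We have $\norm{X(t_0)}=1$, and $X(t)\in\bar{\mc C}(t)\cup\{0\}$ on $[t_0,t_0+2]$ by (G1).

If $B=0$, then $u\equiv0$, and $\mu$ is constant by \eqref{eq:osc}. A fixed nonzero vector cannot stay in the narrow rotating sector for a whole period. Hence $B>0$.

The sums of the free increments of $u^k/R$ and $\Lambda_\pm^k/R$ converge to $-\int w\mu$ and $\pm\frac K2\int u$. So the cumulative pushes converge to Lipschitz functions. The limit push on $u$ is nonincreasing where $u>-B$ and nondecreasing where $u<B$. The limit pushes $r_\pm$ are nondecreasing. Since the tolerance is $o(R)$, $r_\pm$ is locally constant where $s\pm\mu>0$. Thus $\dot\mu=Ku+\dot r_+-\dot r_-$ and, for finite $s$, $\dot s=\dot r_++\dot r_-$. This is \eqref{eq:limit}, with $\gamma_2=\dot s/s$ where $0<s<\infty$ and $\gamma_2=0$ elsewhere. So we have a limit trajectory. It never vanishes, and Lemma \ref{lem:sector} applies.

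Take $t_1$ from that lemma, and let $l'$ be the first index with $t_{l'}-t_l\ge t_1-t_0$. We check the conclusion far along the subsequence. Condition (G1) holds at $l'$ by Lemma \ref{lem:sector}(i) and uniform convergence. Since $l'-l\ge1/h$, \eqref{eq:apriori} gives $Q_{l'}\le CR$, while $\norm{X^{l'}}\ge cR$. So (G3) holds.

If $|u(t_1)|=B$, then $B<\infty$ and $|u^{l'}|\to1$. This gives $|u^{l'}|\ge1/2$ and (G2). Otherwise $\norm{X(t_1)}\ge3$, so $\norm{X^{l'}}\ge2R$. If $R\ge1/2$, (G2) follows. If $V_l\le2R$, then $v^k/R$ moves by $O(\delta)+o(1)$ by \eqref{eq:osc}. In the limit, $\Sigma^k/R$ moves by the total of the two pushes, which by \eqref{eq:runmax} is at most $\max_{[t_0,t_1]}|\mu|\le\norm{X(t_1)}$. Therefore
$$\limsup V_{l'}/R\le2+\norm{X(t_1)}<2\norm{X(t_1)},$$
and (G2) holds again. This contradicts the choice of the sequence.
\end{proof}

From now on we fix $\delta=\eta$.

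\begin{lemma}\label{lem:onset}
Start at the exact solution and put $h=h_{k_0}$. For all $S,\varepsilon>0$ there is $T_0$ such that, for all large $k_0$, the first index $l$ with $t_l\ge t_{k_0}+T_0$ is good and satisfies $\norm{X^l}\ge Sh^{3/2}$ with probability at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
Consider the window of length $T_0+3$ that starts at $k_0$, where $T_0\ge1$. By Doob's inequality, $\EE\mc N^2=O(h^3)$. Since $X^{k_0}$, $V_{k_0}$ and $Q_{k_0}$ vanish, \eqref{eq:R} holds with $R=\mc N$. By \eqref{eq:apriori},
$$\norm{x^k}+Q_k+h\norm{\lambda^k-\lambda^*\mathbf 1}=O(\mc N).$$
So, with probability tending to one as $k_0\to\infty$, no projection is active on the window. On this event \eqref{eq:linear} holds. Moreover, the variables $v$, $z_{i,+}+z_{i,-}$ and $\lambda_{i,+}+\lambda_{i,-}-2\lambda^*$ then obey a closed homogeneous linear recursion that starts from zero. Hence $V_l=0$, and (G2) holds.

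Write $(1,0)=\psi_-(t)P_-(t)+\psi_+(t)P_+(t)$. The functions $|\psi_\pm|$ are continuous and periodic, and $\psi_+\not\equiv0$ because $P_-$ rotates. The coordinates of $\tilde X$ are
$$\tilde a_\pm(t)=-\sum_{j\ge k_0,\ t_{j+1}\le t}e^{\pm\kappa(t-t_{j+1})}\psi_\pm(t_{j+1})\alpha_j\xi^j.$$
The variable $\tilde a_+(t_l)$ is a centered Gaussian, and the first period alone contributes at least $ce^{2\kappa T_0}h^3$ to its variance. The variance of $\tilde a_-(t_l)$ is at most $Ch^3$. By Doob's inequality,
$$\EE\sup_{t_l\le t\le t_l+2}\Big(|\tilde a_-(t)|^2+|\tilde a_+(t)-e^{\kappa(t-t_l)}\tilde a_+(t_l)|^2\Big)\le Ch^3.$$
These constants $c$, $C$ do not depend on $T_0$ once $k_0$ is large.

Choose first $T_0$ and then $k_0$ large. With probability at least $1-\varepsilon/2$, (G2) holds, $\norm{X^l}\ge Sh^{3/2}$, and the coordinates of $X^k$ satisfy $|a_-|<|a_+|/3$ for $t_l\le t_k\le t_l+2$. Then $3/4<\vartheta<3/2$, which gives (G1). Finally, $Q_l=O(\mc N)$ is at most $Sh$ with probability tending to one, which gives (G3).
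\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
Suppose that Lemma \ref{lem:cont} can be applied indefinitely and produces good indices $l_0<l_1<\cdots$. We claim that $\mc E$ then occurs. Otherwise $|u^{l_i}|<1/2$ for all large $i$, and so $\norm{X^{l_i}}\ge c2^i$. But $\norm{X^k}\le Ck$ by \eqref{eq:bdd}, and $l_i\le(t_{l_0}+i(T+1))^{1/q}$. This is a contradiction.

\emph{Proof of (ii).} Let $l_0$ be the deterministic index in Lemma \ref{lem:onset}. Put $h=h_{k_0}$ and, for $j\ge0$,
$$\tau_j=t_{l_0}+j(T+1),\qquad R_j=\min\{2^jSh^{3/2},1/2\}.$$
Let $\mc N^{(j)}$ be the largest value of $|\sum\alpha_k\xi^k|$ over intervals of indices with $t_k\in[\tau_j,\tau_{j+1}+T+3]$. By Doob's inequality, $\EE(\mc N^{(j)})^2\le Ch^3$ for each $j$, and $\sum_j\EE(\mc N^{(j)})^2\le C\sum_{k\ge k_0}\alpha_k^2$. Hence
$$\PP\big(\mc N^{(j)}>\eta R_j\text{ for some }j\big)\le C\eta^{-2}\Big(S^{-2}+\sum_{k\ge k_0}\alpha_k^2\Big),$$
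where $C$ does not depend on $S$, $\varepsilon$ or $k_0$.

Work outside this event and inside the event of Lemma \ref{lem:onset}. Suppose that $l_i$ is good, $t_{l_i}\le\tau_i$ and $\norm{X^{l_i}}\ge R_i$, as is the case for $i=0$. Then $t_{l_i}\in[\tau_j,\tau_{j+1})$ for some $j\le i$, so
$$\mc N_{l_i}\le\mc N^{(j)}\le\eta R_j\le\eta\norm{X^{l_i}}.$$
Lemma \ref{lem:cont} gives $l_{i+1}$ with the same three properties. Therefore $\liminf_{k_0\to\infty}\PP(\mc E)\ge1-\varepsilon-C(\eta S)^{-2}$. Since $S$ and $\varepsilon$ are arbitrary, (ii) follows.

\emph{Proof of (i).} A suitable value of $\xi^k$ places $u^{k+1}$ anywhere in $[-1,1]$. We use this to steer the state to a good index. Let $t^*$ maximize $\norm{P_+}$, and put $(u^*,\mu^*)=\frac35P_+(t^*)/\norm{P_+(t^*)}$. Below, $o(1)$ refers to $k_1\to\infty$.

Hold $u=1$ up to a large index $k_1$. By Lemma \ref{lem:dual}(d), \eqref{eq:bdd} and $\delta\le1/4$, we get $\bar\lambda_+^{k_1}\ge ck_1$ and $\bar\lambda_-^{k_1}\le C$. Then hold $u=-1$. Now $\bar\lambda_-$ grows linearly and $\bar\lambda_+\le Ck_1$, so there is a first index $k_2\in(k_1,Ck_1]$ with $\mu^{k_2}\le\mu^*$. The multipliers have bounded increments and $1/h_{k_2}=o(k_1)$. Hence $\mu^{k_2}=\mu^*+o(1)$ and $k_2-k_1\ge ck_1$, and all entries of $\lambda^{k_2}$ are at least $ck_1$. They stay positive during the next four periods, which last $o(k_1)$ iterations.

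Next hold $u=0$ for at most two periods, up to an index $l$ with $t_l=t^*+o(1)$ modulo $1$, and set $u^l=u^*$ in the last step. Then $X^l=(u^*,\mu^*)+o(1)$. Take $\xi^k=0$ for $t_l\le t_k\le t_l+2$. By \eqref{eq:linear} with $R=1$, on this range
$$X^k=\pm\tfrac35e^{\kappa(t_k-t_l)}P_+(t_k)/\norm{P_+(t^*)}+o(1).$$
The norm of this vector is at most $9/10+o(1)$, so $u$ indeed receives no push. Thus (G1) holds and $\norm{X^l}>1/2$. By \eqref{eq:bdd}, (G3) holds strictly.

The iterates depend continuously on the finitely many samples used so far. So, with positive probability, $l$ is good, $\norm{X^l}>1/2$, and $|\sum_{j=l}^k\alpha_j\xi^j|\le\eta/8$ for $t_k\le t_l+2$. The later samples are independent of these. If $k_1$ is large, Doob's inequality shows that all their weighted partial sums are at most $\eta/8$ in modulus with probability at least $1/2$. On the intersection of these events, $\mc N_{l'}\le\eta/2$ for every $l'\ge l$. Lemma \ref{lem:cont} then applies indefinitely, with $\norm{X^{l_i}}\ge1/2$ at every stage.
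\end{proof}

\section{Proof of Theorem \ref{th:pos}}\label{app:pos}

Here $h_k$ is the sequence in Assumption \ref{as:nr}. Constants are deterministic and may depend on the data and the initial state. Put $\zeta_k=1+\norm{\epsilon_k}$. We begin with four elementary facts.

First, adding the optimality conditions of $\prox_{\alpha g}(v)$ and $\proj_\Omega(v)$ shows that these points are at distance at most $C\alpha$, because $g$ is Lipschitz on $\Omega$. Hence
\begin{equation}\label{eq:move}
\begin{aligned}
\norm{x^{k+1}-\proj_\Omega(x^k-\alpha_k\bA^\top\lambda^k)}&\le C\alpha_k\zeta_k,\\
\norm{x^{k+1}-x^k}&\le C\alpha_k(\zeta_k+\norm{\lambda^k}).
\end{aligned}
\end{equation}
Second, for $u\in\Omega$ the proximal step satisfies
\begin{equation}\label{eq:prox}
\begin{aligned}
\norm{x^{k+1}-u}^2\le\norm{x^k-u}^2&-2\alpha_k\ip{\FF(x^k)+\epsilon_k+\bA^\top\lambda^k,x^{k+1}-u}\\
&-2\alpha_k\big(g(x^{k+1})-g(u)\big).
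\end{aligned}
\end{equation}
Third, the martingale $\sum\alpha_l(\zeta_l-\EE[\zeta_l|\mc F_l])$ converges a.s. By \eqref{eq:slow}, for every $T$,
\begin{equation}\label{eq:noise}
\sum_{|l-k|\le T/h_k}\alpha_l\zeta_l\to0\quad\text{a.s.}
\end{equation}
Fourth, for $u\in\Omega$ there is a unique $z(u)$ with
$$\bA u-\mathbf b+\bL z(u)=\col\big((\pi_i(Au-b))_i\big),\qquad\sum_i\nu_i^{-1}z_i(u)=\sum_i\nu_i^{-1}z_i^{k_0}.$$
The algorithm conserves $\sum_i\nu_i^{-1}z_i^k$. So $\norm{z^k-z(u)}\le C\norm{\bL(z^k-z(u))}\le C$ by \eqref{eq:bdd}, also for each constraint separately. With $\hat z=z(u)$ in Lemma \ref{lem:dual}, we have $Y_k\le C(1+\norm{\lambda^k})$ and
\begin{equation}\label{eq:input}
e^k=\bA(2x^{k+1}-x^k-u)-\col\big((\pi_i(b-Au))_i\big).
\end{equation}

\begin{lemma}\label{lem:crude}
Almost surely, $\limsup_kh_k\norm{\lambda^k}\le C$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $n=\lceil\varepsilon/h_k\rceil$. We freeze the multiplier at $\lambda^k$: put $\tilde x^{k-n}=x^{k-n}$ and $\tilde x^{l+1}=\proj_\Omega(\tilde x^l-\alpha_l\bA^\top\lambda^k)$ for $k-n\le l\le k$. By \eqref{eq:bdd}, $\norm{\lambda^l-\lambda^k}\le Cn$ on this range. So \eqref{eq:move} and \eqref{eq:noise} give $\norm{x^l-\tilde x^l}\le C\varepsilon^2+o(1)$ for $l\le k+1$.

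The affine function $\psi(x)=\ip{\lambda^k,\bA(x-\hat x)}$ does not increase along $(\tilde x^l)$, and
$$2\alpha_l\psi(\tilde x^{l+1})\le\norm{\tilde x^l-\hat x}^2-\norm{\tilde x^{l+1}-\hat x}^2.$$
Summing over $l$ yields $\psi(2\tilde x^{k+1}-\tilde x^k)\le\psi(\tilde x^{k+1})\le C/(\varepsilon h_k)$. Take $\hat z=z(\hat x)$. By \eqref{eq:input}, \eqref{eq:bdd} and $A\hat x<b$,
$$\ip{\lambda^{k+1},e^k}\le C/(\varepsilon h_k)+(C\varepsilon^2+o(1)-c)\norm{\lambda^k}.$$
Fix $\varepsilon$ small. Lemma \ref{lem:dual}(a) gives $Y_{k+1}^2\le Y_k^2-cY_k+C/h_k$ for large $k$. With $C'=2C/c$, it follows that $Y_{k+1}\le Y_k-c/4$ whenever $Y_k\ge C'/h_k$. The increments of $Y_k$ are bounded and those of $C'/h_k$ tend to zero. So $Y_k-C'/h_k$ is bounded above, and the claim follows from $h_k\to0$.
\end{proof}

Let $J\ge1$ be an integer. For a starting index $s$, put
$$h=h_s,\quad s'=s+J^2\lceil1/h\rceil,\quad I=\{s,\dots,s'-1\},\quad Z=h\sum_{k\in I}\zeta_k\ge1.$$
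Until $J$ is fixed, the constants do not depend on it. The meaning of ``large $s$'' and the $o(1)$ terms may. The next lemma is where non-resonance is used.

\begin{lemma}\label{lem:energy}
For large $s$, all $u\in\mc X$ and all $l\in I$,
$$\max_{l\le k\le s'}\Big(\frac{\norm{x^k-u}^2}{h^2}+\norm{\lambda^k}^2\Big)+\sum_{k=l+1}^{s'}\ip{\bar\lambda^k,b-Au}\le C\Big(\frac{\norm{x^l-u}^2}{h^2}+\norm{\lambda^l}^2+Z^2\Big).$$
\end{lemma}
\begin{proof}
Put $a_k=\alpha_k/h^2$ and $\bar a=\bar\alpha_s/h^2$. By \eqref{eq:nr} and \eqref{eq:slow}, both lie in $[c,C]$. Take $\hat z=z(u)$ and define
$$\chi^k=\frac{x^k-u}h,\quad\varsigma=b-Au,\quad E_k=\norm{\chi^k}^2+\bar aY_k^2,\quad R=Z+\max_{l\le k\le s'}\sqrt{E_k}.$$
Add \eqref{eq:prox}, divided by $h^2$, to Lemma \ref{lem:dual}(a), multiplied by $\bar a$:
$$\begin{aligned}
E_{k+1}-E_k\le{}&Ch\zeta_kR-cD_k-2\bar a\ip{\bar\lambda^{k+1},\varsigma}\\
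&-2ha_k\ip{\lambda^k,\bA\chi^{k+1}}+2h\bar a\ip{\lambda^{k+1},\bA(2\chi^{k+1}-\chi^k)}.
\end{aligned}$$
In the second line, replace $\lambda^k$ and $\lambda^{k+1}$ by $\mathbf 1\otimes\bar\lambda^{k+1}$. This costs $ChR\sqrt{D_k}\le cD_k+Ch^2R^2$. Then replace $2\chi^{k+1}-\chi^k$ by $\chi^{k+1}$, using $\norm{\chi^{k+1}-\chi^k}\le Ch(\zeta_k+R)$ from \eqref{eq:move}. We obtain
$$E_{k+1}-E_k\le Ch\zeta_kR+Ch^2R^2+2\sum_{j=1}^m[\bar\lambda^{k+1}]_j\Big(h(\bar a-a_k)[A\chi^{k+1}]_j-\bar a[\varsigma]_j\Big).$$
Choose $C_1$ such that $|h(\bar a-a_k)[A\chi^{k+1}]_j|\le C_1hR\bar a/2$. If $[\varsigma]_j\ge C_1hR$, the $j$-th bracket is at most $-\bar a[\varsigma]_j/2$.

If $[\varsigma]_j<C_1hR$, Lemma \ref{lem:dual}(d) shows that the increments of $[\bar\lambda^k]_j$ are at least $-ChR$. This sequence stays in $[0,CR]$, so its total variation on $[l,s']$ is at most $CJ^2R$. The total variation of $\chi^k$ has the same bound. Hence the product $[\bar\lambda^k]_j[A\chi^k]_j$ has supremum and total variation at most $CJ^2R^2$. The partial sums of $h(\bar a-a_k)$ are $o(1)$ by \eqref{eq:nr}. Summation by parts shows that the first term of the bracket contributes $o(1)R^2$ to every partial sum over $k$.

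Therefore, for $l\le k\le s'$,
$$E_k+\bar a\sum_{i=l+1}^k\ip{\bar\lambda^i,\varsigma}\le E_l+CZR+o(1)R^2.$$
Maximizing over $k$ gives $R^2\le C(E_l+Z^2)$ for large $s$. The claim follows, since $E_l\le C(\norm{\chi^l}^2+\norm{\lambda^l}^2+1)$.
\end{proof}

Put $\varrho_k=\norm{\lambda^k}+\dist(x^k,\mc X)/h_k$ and $\rho=\varrho_s+Z$.

\begin{lemma}\label{lem:contract}
There is $J$ such that, almost surely, $\varrho_{s'}\le\frac12\varrho_s+CZ$ for all large $s$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:crude} and \eqref{eq:noise}, $h\rho\le C_2$ for large $s$. Put $\tau=h\rho/C_2$ and $u=(1-\tau)\proj_{\mc X}(x^s)+\tau\hat x$. Then $u\in\mc X$, $\norm{x^s-u}\le Ch\rho$ and $b-Au\ge ch\rho\mathbf 1$. The multipliers are nonnegative, so Lemma \ref{lem:energy} with $l=s$ gives
$$\max_{s\le k\le s'}\norm{\lambda^k}\le C\rho,\qquad h\sum_{k\in I}(\zeta_k+\norm{\lambda^k})\le C\rho.$$
Split $I$ into $J$ blocks of $J\lceil1/h\rceil$ consecutive indices. On one of them, $h\sum(\zeta_k+\norm{\lambda^k})\le C\rho/J$. This block contains an index $l$ with $\norm{\lambda^l}\le C\rho/J^2$. By \eqref{eq:move}, $x^k$ moves by at most $Ch\rho/J$ during the block. Summing Lemma \ref{lem:dual}(d) over the block therefore gives $Ax^l-b\le(Ch\rho/J)\mathbf 1$. Moving from $x^l$ toward $\hat x$ shows that $\dist(x^l,\mc X)\le Ch\rho/J$.

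Now apply Lemma \ref{lem:energy} from $l$, with $u=\proj_{\mc X}(x^l)$. Together with \eqref{eq:slow}, it gives $\varrho_{s'}\le C(\rho/J+Z)$. Take $J\ge2C$.
\end{proof}

We fix this $J$ and define
$$\err_k=\dist(x^k,\mc X)+|\ip{\bar\lambda^k,b-Ax^k}|+\alpha_k\norm{\lambda^k}^2+\norm{\bL\lambda^k}.$$

\begin{lemma}\label{lem:err}
For large $s$, $\max_{s\le k\le s'}\norm{x^k-x^s}\le Ch\rho$ and $\sum_{k\in I}\err_k\le C\rho^2$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:energy} with $l=s$ and $u=\proj_{\mc X}(x^s)$ gives
$$\norm{x^k-u}\le Ch\rho,\quad\norm{\lambda^k}\le C\rho\quad(s\le k\le s'),\qquad\sum_{k\in I}\ip{\bar\lambda^k,b-Au}\le C\rho^2.$$
Since $|I|\le C/h$ and $\rho\ge1$, this proves the first claim and bounds the sums of the first three terms of $\err_k$.

For the last term, fix a constraint $j$ and restrict $\lambda$, $z$, $e$, $Y$ and $D$ to it. Take $\hat z=z(u)$ and put $\varsigma=[b-Au]_j$. By \eqref{eq:input}, the entries of $e^k$ are $-\pi_i\varsigma+O(h\rho)$. By Lemma \ref{lem:dual}(c),
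$$\norm{L\lambda^k}\le C(\theta^{k-s}+\varsigma+h\rho).$$
Let $C_3$ be a large constant. If $\varsigma\le C_3h\rho$, the sum over $I$ is at most $C\rho$. Otherwise all entries of $e^k$ lie in $[-2\varsigma,-c\varsigma]$, and Lemma \ref{lem:dual}(a) and (b) give
$$Y_k^2-Y_{k+1}^2\ge c(D_k+\varsigma\norm{\lambda^{k+1}}),\qquad Y_k\le C(\sqrt{D_k}+\varsigma+\norm{\lambda^{k+1}}).$$
Put $\tau_k=\min\{\varsigma,\norm{\lambda^k}\}$. We have
$$\tau_{k+1}(\sqrt{D_k}+\varsigma+\norm{\lambda^{k+1}})\le3(D_k+\varsigma\norm{\lambda^{k+1}}),$$
so $Y_k-Y_{k+1}\ge c\tau_{k+1}$. Hence $\sum_{k\in I}\tau_k\le CY_s\le C\rho$. Since also $\norm{L\lambda^k}\le C\norm{\lambda^k}$, we have $\norm{L\lambda^k}\le C(\theta^{k-s}+\tau_k)$. The sum over $I$ is again at most $C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pos}]
Let $s_0=k_0$ and $s_{j+1}=s_j'$. Write $I_j$, $H_j$, $Z_j$, $\rho_j$ for the values of $I$, $h$, $Z$, $\rho$ at $s=s_j$. By \eqref{eq:slow}, $H_{j+1}/H_j\to1$, and $\sum_{k\in I_j}\alpha_k^r$ is comparable to $H_j^{2r-1}$ for each fixed $r$. Thus $\sum H_j=\infty$ and $\sum H_j^3<\infty$. If $\sum\alpha_k^{3/2}<\infty$, then $\sum H_j^2<\infty$.

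We have $Z_j\le C+|W_j|$, where $W_j=H_j\sum_{k\in I_j}(\zeta_k-\EE[\zeta_k|\mc F_k])$ satisfies $\EE W_j^2\le CH_j$. So $(H_jW_j)$ is a.s. square summable. By Lemma \ref{lem:contract}, for a suitable $C_4$ the numbers $n_j=\max\{\varrho_{s_j}-C_4,0\}$ eventually satisfy $n_{j+1}\le n_j/2+C|W_j|$. Then $H_{j+1}n_{j+1}\le\frac34H_jn_j+CH_j|W_j|$ for large $j$, and $(H_jn_j)$ is a.s. square summable too. Since $\rho_j\le C+n_j+|W_j|$, Lemma \ref{lem:err} gives, almost surely,
\begin{equation}\label{eq:total}
\sum_{k\in I_j}\alpha_k\err_k\le CH_j^2+\eta_j,\qquad\max_{s_j\le k\le s_{j+1}}\norm{x^k-x^{s_j}}\to0,
\end{equation}
where $\eta_j\ge0$ and $\sum\eta_j<\infty$.

Let $C_5$ be the sum of $\max_\Omega\norm\FF$ and a Lipschitz constant of $g$. On $\Omega\times\mc S$ define the continuous function
$$\Gamma(x,x^*)=\ip{\FF(x),x-x^*}+g(x)-g(x^*)+(C_5+1)\dist(x,\mc X).$$
Inequality \eqref{eq:vi} at the point $\proj_{\mc X}(x)$ and Assumption \ref{as:mono} give
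$$\Gamma(x,x^*)\ge\ip{\FF(x)-\FF(x^*),x-x^*}+\dist(x,\mc X)\ge0.$$
If $\Gamma(x,x^*)=0$, then $x\in\mc X$, $\FF(x)=\FF(x^*)$, and \eqref{eq:vi} is an equality at $x$. Subtracting this equality from \eqref{eq:vi} at an arbitrary feasible point shows that $x\in\mc S$. By compactness, for each $\varepsilon>0$, $\Gamma$ is bounded away from zero where $\dist(x,\mc S)\ge\varepsilon$.

Let $x_k^*\in\mc S$ be $\mc F_k$-measurable. Since $Ax_k^*\le b$ and $\bar\lambda^k\ge0$,
$$\ip{\lambda^k,\bA(x^k-x_k^*)}\ge\ip{\bar\lambda^k,Ax^k-b}-C\norm{\bL\lambda^k}.$$
Take $u=x_k^*$ in \eqref{eq:prox}, and use \eqref{eq:move} to replace $x^{k+1}$ by $x^k$ on the right-hand side. This gives
\begin{equation}\label{eq:final}
\norm{x^{k+1}-x_k^*}^2\le\norm{x^k-x_k^*}^2-2\alpha_k\Gamma(x^k,x_k^*)+C\alpha_k\err_k+\upsilon_k,
\end{equation}
where $\upsilon_k=C\alpha_k^2\zeta_k^2-2\alpha_k\ip{\epsilon_k,x^k-x_k^*}$. The series $\sum\upsilon_k$ converges a.s., because its first part has finite expectation and its second part is an $L^2$-bounded martingale.

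Let $x_k^*$ be a measurable choice of a point of $\mc S$ nearest to $x^k$, and put $d_j=\dist(x^{s_j},\mc S)$. Fix $\varepsilon>0$. By \eqref{eq:total} and \eqref{eq:final}, for large $j$,
$$d_j\ge2\varepsilon\quad\Longrightarrow\quad d_{j+1}^2\le d_j^2-c_\varepsilon H_j+\eta_j',$$
where $c_\varepsilon>0$ and $\sum\eta_j'$ converges. We use three facts: $\sum H_j=\infty$, the tails of $\sum\eta_j'$ vanish, and $d_{j+1}-d_j\to0$. The first shows that $d_j<2\varepsilon$ infinitely often. The other two show that the excursions above $2\varepsilon$ have vanishing height. So $\limsup d_j\le2\varepsilon$. Since $\varepsilon$ is arbitrary, \eqref{eq:total} gives $\dist(x^k,\mc S)\to0$ a.s. This also settles the case of a singleton.

Finally, let $\sum\alpha_k^{3/2}<\infty$. Then $\sum\alpha_k\err_k<\infty$ a.s. by \eqref{eq:total}. With a constant $x_k^*=x^*$, \eqref{eq:final} shows that $\norm{x^k-x^*}$ converges a.s. This holds simultaneously for a countable dense subset of $\mc S$, and hence for all $x^*\in\mc S$. The bounded sequence $(x^k)$ has a cluster point, which lies in $\mc S$. Its distance from that point converges, so the limit is zero.
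\end{proof}

\end{document}
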